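# Necessary and Sufficient Conditions for Asymptotic Optimality of Least Squares Model Averaging When a Candidate Model Is True

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Xu and Zhang (2024) gave sufficient conditions for asymptotic loss and risk optimality of least squares model averaging over nested candidates that include the true model. We give necessary and sufficient conditions and remove the nesting assumption. Under regularity conditions, loss optimality holds if and only if the cone generated by the candidates' bias vectors has a statistical dimension of smaller order than the true model dimension. A second index of the same cone decides risk optimality. Loss optimality can therefore fail when the true dimension diverges, and without nesting a BIC-type penalty can lose risk optimality even in fixed dimension. For nested candidates, when the penalty and the optimal risk diverge, we obtain explicit criteria with no assumption on the regression coefficients. We also prove a lower bound that applies to every estimator.

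## 1 Introduction

Mallows model averaging (MMA; Hansen, 2007) combines least squares fits with weights that minimize a penalized residual sum of squares. Its penalty factor is $\phi_n=2$. Parsimonious model averaging (PMA; Zhang et al., 2020) takes $\phi_n\to\infty$, typically $\phi_n=\log n$. Both are usually justified by asymptotic optimality: the loss, or the risk, at the selected weights is asymptotically equal to its minimum over the unit simplex. Sufficient conditions for MMA have been given by Wan et al. (2010), Zhang (2021), Peng et al. (2025) and Peng (2026).

A separate line of work supposes that one candidate is true. Fang et al. (2023) studied this case for a restricted weight set, and Xu and Zhang (2024) for the whole simplex. Xu and Zhang showed that, with nested candidates and a fixed true dimension, PMA is risk optimal but not loss optimal. They also gave sufficient conditions for both properties when the true dimension diverges. They asked whether loss optimality can fail in the diverging case, and what happens without nesting.

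We answer both questions through the convex cone generated by the bias vectors of the candidates. There are three contributions.

1. For candidates that need not be nested, Theorem 1 characterizes loss and risk optimality by statistical dimensions associated with this cone.
2. For nested candidates, the statistical dimension is comparable to the number of distinct orders of magnitude among the squared biases. The resulting Corollary 1 contains both theorems of Xu and Zhang. Theorem 2 then removes all conditions on signal strength when the optimal risk diverges.
3. Theorem 3 shows that, when the cone is large relative to the true model, no estimator is loss optimal throughout a neighborhood of the true mean.

The statistical dimension comes from Amelunxen et al. (2014). Approximating a constrained fit by a projection onto a cone goes back to Chernoff (1954); see also Oymak and Hassibi (2016). Our expansion around the true model, with the oracle analyzed before the selected weights, follows Fang et al. (2023) and Xu and Zhang (2024).

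Section 2 fixes the setting and Section 3 discusses earlier results. Section 4 states the theorems, Section 5 works out examples, and Section 6 lists what remains open. Proofs are in the Appendix.

## 2 Least Squares Model Averaging

We observe $y=\mu+e\in\mathbb R^n$. The mean $\mu$ and the covariates are deterministic and may change with $n$. The errors are i.i.d. from a fixed law with mean zero, variance $\sigma^2>0$ and a finite fourth moment.

There are $M_n$ candidate models with distinct column spaces, which together use $p_n$ covariates. Model $m$ has projection matrix $P_m$ of rank $k_m$. Its bias vector and squared bias are
$$b_m=(I-P_m)\mu,\qquad B_m=\|b_m\|^2 .$$
For $w$ in the unit simplex $\mathcal H_n\subset\mathbb R^{M_n}$, put $P(w)=\sum_m w_mP_m$ and $\hat\mu(w)=P(w)y$. The selected weight vector $\hat w$ is any minimizer over $\mathcal H_n$ of
$$\mathcal G_n(w)=\|y-\hat\mu(w)\|^2+\phi_n\hat\sigma^2\sum_m w_mk_m ,$$
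where $\phi_n\ge1$ is deterministic and $\hat\sigma^2$ estimates $\sigma^2$.

Let $L_n(w)=\|\hat\mu(w)-\mu\|^2$, let $R_n(w)=EL_n(w)$ for fixed $w$, and let $\xi_n=\inf_w R_n(w)$. All infima over $w$ are over $\mathcal H_n$. Asymptotic loss and risk optimality of $\hat w$ mean, respectively,
$$L_n(\hat w)\big/\inf_w L_n(w)\to_p1,\tag{OPT.1}$$
$$R_n(\hat w)/\xi_n\to_p1,\tag{OPT.2}$$
with $0/0=1$. The same terms apply to other sequences of weights.

Unless stated otherwise, one candidate is the *true model*: it has zero bias, and its column space $\mathbb V_*$ lies in that of every candidate with zero bias. Its projection and dimension are $P_*$ and $k_*$. The other unbiased candidates form the over-fitted set $\mathcal O$. The biased candidates form the under-fitted set $\mathcal U$, assumed nonempty.

## 3 Existing Results and Discussion

### 3.1 Review of the Existing Results

Xu and Zhang (2024) consider nested models with $k_1<\dots<k_{M_n}$. They assume error moments of order above four, $\|\mu\|^2=O(n)$, and Condition 1 below. They also assume that the normalized Gram matrix of the true model has eigenvalues at least $\kappa_0>0$, and they impose a central limit condition when $k_*$ is fixed.

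Let $M_0=|\mathcal U|$, and let $\eta_n$ be the sum of the squared coefficients omitted by model $M_0$. Their assumptions give $\eta_n=O(1)$ and, by their Lemma A.2, $B_{M_0}\ge\kappa_0n\eta_n$. Their Theorems 1 and 2 state the following.

(i) If $\phi_n\to\infty$, $\phi_n^2/n\to0$ and $k_*$ is fixed, then (OPT.1) fails.

(ii) Let $\phi_n\to\infty$, or let $\phi_n=2$ and $k_{M_n}/k_*\to1$. Then (OPT.1) holds if
$$k_*\to\infty,\qquad \frac{\phi_n^2(k_*-k_1)}{n\eta_n}\to0,\qquad \frac{M_0}{k_*\eta_n}\to0,\tag{3.1}$$
and (OPT.2) holds if $\phi_n^2(k_*-k_1)/(n\eta_n^2)\to0$.

(iii) For $\phi_n=2$, under rate conditions implying $(k_*-k_1)/(n\eta_n)\to0$, optimality fails if the over-fitted models contribute a non-negligible share of the loss or risk.

More recent guarantees concern MMA. For nested models and sub-Gaussian errors, Peng et al. (2025) give a sufficient condition involving the relative increments of the dimensions and of the squared biases, multiplied by $(1+\log M_n)^2$. The bias part of their condition is the closest precursor of our index $\nu_n$.

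For affine candidates, sub-Gaussian errors and known variance, Peng (2026) bounds the excess loss of MMA by $O_p(M_n)$, with a refinement for large $M_n$. He proves matching lower bounds for least favorable candidate collections. These results do not give a necessary condition for a given collection and mean.

Fang and Liu (2020) study limits of the weights without nesting. B. Cui and Yang (2026) and G. Cui and Yang (2026) compare the optimal risks of averaging and selection, which is a different question from ours.

### 3.2 Discussion of the Existing Results

Three questions remain.

- **Q1.** Exactly when does loss optimality hold if $k_*\to\infty$?
- **Q2.** Which conclusions survive without nesting?
- **Q3.** When loss optimality fails, can another method restore it?

The last condition in (3.1) never holds when covariates enter one at a time, because then $M_0=k_*-1$. The following example shows what is at stake in Q2.

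**Example 3.1.** Take covariates $x_1,z_1,\dots,x_k,z_k$ of squared norm $n$. Let $x_j^\top z_j=n\rho$ for a fixed $\rho\in[0,1)$, and let all other inner products vanish. Let $\mu=k^{-1/2}\sum_jx_j$, with $k=n^{o(1)}$ and normal errors. Use all subsets as candidates, $\phi_n=\log n$, and the residual variance of the largest model. We show in Section 5 that, if $k\to\infty$,
$$\frac{L_n(\hat w)}{\inf_wL_n(w)}\to_p2+\rho^2,\qquad \frac{R_n(\hat w)}{\xi_n}\to_p1+\frac{\rho^2}2 .\tag{3.2}$$
Risk optimality also fails for every fixed $k$ when $\rho>0$. Thus neither conclusion in (ii) extends to non-nested candidates.

## 4 Main Results

An under-fitted model has a long bias vector, so even a vanishing weight on it can move the fit appreciably. The available moves are described by the *bias cone*
$$\mathcal C=\Big\{\sum_{m\in\mathcal U}t_mb_m:\ t_m\ge0\Big\}.$$
Let $\Pi$ be the Euclidean projection onto $\mathcal C$, and let $Z\sim N(0,I_n)$. Define the deterministic indices
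$$\delta_n=E\|\Pi(Z)\|^2,\qquad \delta_n^{\rm in}=E\|\Pi(P_*Z)\|^2,\qquad \delta_n^{\rm out}=E\|\Pi(P_*Z-Z)\|^2 .$$
The first is the statistical dimension of $\mathcal C$. The others use only the noise inside or outside the true model. They satisfy
$$\max\{1/2,\ \delta_n^{\rm in},\ \delta_n^{\rm out}\}\le\delta_n\le2(\delta_n^{\rm in}+\delta_n^{\rm out}).\tag{4.1}$$
The corresponding projections of the actual errors are
$$u=\Pi(P_*e),\qquad v=\Pi(P_*e-e).$$

### 4.1 Regularity Conditions

Let $q_n$ be the dimension of the sum of the ranges of $P_m-P_*$, $m\in\mathcal U$. Let $\tau_n$ be the squared distance from the origin to the convex hull of $\{b_m:m\in\mathcal U\}$. Since $b_m^\top\mu=B_m$,
$$q_n\le p_n,\qquad \tau_n\ge\min_{m\in\mathcal U}B_m^2/\|\mu\|^2>0 .\tag{4.2}$$
For nested models, $q_n=k_*-k_1$ and $\tau_n=B_{M_0}$.

**Condition 1.** $\Pr(c_1\le\hat\sigma^2/\sigma^2\le c_2)\to1$ for some constants $0<c_1<c_2$.

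**Condition 2.** $\phi_n^2q_n^2/(k_*\tau_n)\to0$.

**Condition 3.** $\displaystyle\max_{m\in\mathcal O}\frac{e^\top(P_m-P_*)e}{k_*+\phi_n(k_m-k_*)}\to_p0$, where an empty maximum is zero.

**Condition 4.** At least one of the following holds:

- (a) $\mathcal C\subset\mathbb V_*$;
- (b) $p_n=O(k_*)$ and the largest diagonal entry $h_n$ of $P_*$ tends to zero;
- (c) the errors are normal and $\log M_n=O(k_*)$.

Condition 2 separates the under-fitted models from the truth. It is implied by the hypotheses of each of (i)–(iii) in Subsection 3.1.

Condition 3 limits over-fitting. Appendix A.2 verifies it in each of these cases:

- the over-fitted models together span a space of dimension $k_*+o(k_*+\phi_n)$;
- the over-fitted models are nested and $\phi_n\to\infty$;
- the errors are normal and $\log(2p_n)=o(\phi_n)$.

Condition 4(a) holds for all nested families, and for all families of subsets of orthogonal covariates.

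### 4.2 Asymptotic Optimality for General Candidate Sets

We first evaluate the optimal risk and loss.

**Lemma 1.** *Assume Condition 2.*

*(i) $\xi_n/(\sigma^2k_*)\to1$.*

*(ii) $\inf_wL_n(w)\le\|P_*e\|^2-\|u\|^2+o_p(k_*)$.*

*(iii) Assume also Condition 4 and $\delta_n^{\rm out}=O(k_*)$. Then (ii) is an equality if $P_*\mathcal C\subset\mathcal C$ or $\delta_n^{\rm in}=o(k_*)$.*

The next lemma describes the selected weights.

**Lemma 2.** *Under Conditions 1–3,*
$$\|\hat\mu(\hat w)-\mu-(P_*e-v)\|^2=o_p(k_*+\|v\|^2),\qquad R_n(\hat w)=(\sigma^2k_*+\|v\|^2)\{1+o_p(1)\}.$$

Thus the loss oracle uses the bias cone to cancel part of the estimation error $P_*e$. The criterion uses the same cone to fit the residual noise. Loss optimality requires both effects to be negligible.

**Theorem 1.** *Assume Conditions 1–4.*

*(i) $\hat w$ is asymptotically loss optimal if and only if $\delta_n=o(k_*)$.*

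*(ii) $\hat w$ is asymptotically risk optimal if and only if $\delta_n^{\rm out}=o(k_*)$.*

*(iii) If the errors are normal and $k_*\to\infty$, then*
$$R_n(\hat w)/\xi_n=(1+\delta_n^{\rm out}/k_*)\{1+o_p(1)\}.$$
*If in addition $P_*\mathcal C\subset\mathcal C$ and $\delta_n^{\rm out}=O(k_*)$, then*
$$\frac{\inf_wL_n(w)}{L_n(\hat w)}=\frac{k_*-\delta_n^{\rm in}}{k_*+\delta_n^{\rm out}}+o_p(1).$$

The indices are defined with a normal vector, but parts (i) and (ii) cover non-normal errors under Condition 4(a) or 4(b).

Since $\delta_n\ge1/2$, part (i) excludes loss optimality whenever $k_*$ is bounded. Nested models have $\delta_n^{\rm out}=0$, so part (ii) explains why they retain risk optimality.

### 4.3 Asymptotic Optimality for Nested Candidate Sets

For a set $\mathcal S$ of biased candidates, let $\nu(\mathcal S)$ be the number of distinct values of $\lfloor\log_2(B_m/\sigma^2)\rfloor$, $m\in\mathcal S$. Put
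$$\nu_n=\nu(\{m:B_m\ge\sigma^2\}).$$

**Lemma 3.** *For nested candidates, whether or not one is true, the cone generated by $\{b_m:m\in\mathcal S\}$ has statistical dimension between $\nu(\mathcal S)/16$ and $2\nu(\mathcal S)$.*

Write $\hat D=\sum_{m\in\mathcal O}\hat w_m(P_m-P_*)$.

**Corollary 1.** *Let the candidates be nested, and assume Conditions 1–2.*

*(i) The true model is asymptotically loss optimal if and only if $\nu_n=o(k_*)$.*

*(ii) (OPT.1) holds if and only if $\nu_n=o(k_*)$ and $\|\hat De\|^2=o_p(k_*)$.*

*(iii) (OPT.2) holds if and only if $\operatorname{tr}\hat D^2=o_p(k_*)$.*

*Both requirements on $\hat D$ hold if $\phi_n\to\infty$ or $k_{M_n}/k_*\to1$.*

Under the assumptions of Xu and Zhang (2024),
$$\nu_n\le\min\{M_0,\ \log_2(1/\eta_n)+O(1)\}.\tag{4.3}$$
So the factor $M_0/\eta_n$ in (3.1) is replaced by a quantity that is at most logarithmic in $1/\eta_n$, and the new condition is also necessary.

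Their negative statements about MMA follow as well. Those statements involve $\sum_{\mathcal O}\hat w_m^2e^\top(P_m-P_*)e$ and $\sum_{\mathcal O}\hat w_m^2(k_m-k_*)$, which are at most $\|\hat De\|^2$ and $\operatorname{tr}\hat D^2$. Corollary 1 therefore contains their Theorems 1 and 2.

We now drop Condition 2. Consider the greatest convex minorant of the points $(k_m,B_m/\sigma^2)$, and let $-s_m$ be its slope on $[k_{m-1},k_m]$. Define
$$\Delta_n(x)=\sum_{m=2}^{M_n}(k_m-k_{m-1})\frac{\min(s_m,x)^2}{1+s_m},\qquad x\ge0 .$$
This measures the risk added by an enlarged penalty.

**Theorem 2.** *Let the candidates be nested and let $\mu$ be arbitrary; no candidate need be true. Assume Condition 1 and $\xi_n\to\infty$.*

*(i) If $\nu_n=o(\xi_n)$, then loss and risk optimality are equivalent for every sequence of random weights. Otherwise no sequence of random weights has both properties.*

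*(ii) For every penalty sequence $\phi_n$, (OPT.1) holds if and only if (OPT.2) holds and $\nu_n=o(\xi_n)$.*

*(iii) If $\phi_n\to\infty$, then*
$$\text{(OPT.2)}\iff\Delta_n(\phi_n)=o(\xi_n),\qquad \text{(OPT.1)}\iff\Delta_n(\phi_n)+\nu_n=o(\xi_n).$$

**Remark 1.** The rate in Condition 2 cannot be improved in general. Take nested models with one under-fitted candidate, $k_*\to\infty$, $\phi_n\to\infty$ and $\tau_n\ge\sigma^2\phi_nq_n$. Then $\xi_n\sim\sigma^2k_*$ and $\Delta_n(\phi_n)\asymp\phi_n^2q_n^2/\tau_n$. By Theorem 2(iii), Condition 2 is necessary for either kind of optimality.

### 4.4 A Lower Bound for All Estimators

The next result answers Q3. The estimator in it may use knowledge of $\mu$, $\sigma^2$ and the true model.

**Theorem 3.** *Assume normal errors, Condition 2 and $\liminf\delta_n^{\rm in}/k_*>0$. Let $K_n\to\infty$ at any rate, and put*
$$\mathcal N_n=\{\mu'\in\mathbb V_*:\|\mu'-\mu\|^2\le K_nk_*\}.$$
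*For every $\theta\in(0,1)$ and every sequence of estimators $\tilde\mu$,*
$$\sup_{\mu'\in\mathcal N_n}\Pr\nolimits_{\mu'}\Big\{\|\tilde\mu-\mu'\|^2\ge\inf_w\|\hat\mu(w)-\mu'\|^2+\theta\sigma^2\delta_n^{\rm in}\Big\}\ \ge\ \frac{(1-\theta)^2\delta_n^{\rm in}}{8+(1-\theta)^2\delta_n^{\rm in}}-o(1).$$

The right side stays away from zero, and it tends to one if $k_*\to\infty$. The optimal loss is at most $\|P_*e\|^2=O_p(k_*)$ throughout $\mathcal N_n$. Hence every method fails to be loss optimal along some sequence of means in $\mathcal N_n$.

### 4.5 Summary of the Results

**Table 1.** Necessary and sufficient conditions for optimality of $\hat w$.

| Setting | Conditions | Loss optimality | Risk optimality |
|---|---|---|---|
| General, one candidate true | 1–4 | $\delta_n=o(k_*)$ | $\delta_n^{\rm out}=o(k_*)$ |
| Nested, one candidate true, $\phi_n\to\infty$ or $k_{M_n}/k_*\to1$ | 1–2 | $\nu_n=o(k_*)$ | always holds |
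| Nested, $\xi_n\to\infty$, $\phi_n\to\infty$ | 1 | $\Delta_n(\phi_n)+\nu_n=o(\xi_n)$ | $\Delta_n(\phi_n)=o(\xi_n)$ |
| Nested, $\xi_n\to\infty$, any $\phi_n$ | 1 | risk optimality and $\nu_n=o(\xi_n)$ | not characterized here |

## 5 Examples

Condition 1 is assumed throughout.

**Example 5.1 (Failure with a diverging true dimension).** Take orthogonal covariates of squared norm $n$ and nested models with $k_m=m$. Let $\beta_j=2^{-j}$ for $j\le k_*=\lfloor\frac14\log_2n\rfloor$, and $\beta_j=0$ afterwards.

Then $\tau_n\ge\sqrt n$, so Condition 2 holds for $\phi_n=2$ and $\phi_n=\log n$. Also $B_m\ge4B_{m+1}$, so $\nu_n=k_*-1$ for large $n$. By Corollary 1, none of the true model, MMA and PMA is loss optimal, although $\xi_n\to\infty$ and PMA is risk optimal.

**Example 5.2 (A case left undecided).** Example 5.3 of Xu and Zhang (2024) has $k_*=\lfloor\log n\rfloor$, $\eta_n=(5/\log\log n)^2$ and three over-fitted models. Their theorems did not decide its loss optimality, and their simulations suggested failure.

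Under their regularity conditions, (4.3) gives $\nu_n=O(\log\log\log n)=o(k_*)$. Hence the true model, MMA and PMA are all loss optimal. For MMA, this can also be deduced from the criterion of Peng et al. (2025).

**Example 5.3 (Equal coefficients).** Use the covariates and candidates of Example 5.1, with $\beta_j=k_*^{-1/2}$ for $j\le k_*$. Let $k_*\to\infty$ and $\phi_n\to\infty$.

Then $s_m=n/(\sigma^2k_*)$ for $2\le m\le k_*$, and $s_m=0$ afterwards. Moreover, $\xi_n\asymp k_*$ and $\nu_n\le2+\log_2k_*$. By Theorem 2, each kind of optimality holds if and only if $k_*\phi_n^2/n\to0$. The earlier risk result requires $k_*^3\phi_n^2/n\to0$, and the earlier loss result does not apply.

**Example 5.4 (All subsets).** Suppose the true design $X_*$ has columns of squared norm at most $n$ and $\lambda_{\min}(X_*^\top X_*/n)\ge\kappa_0$. Suppose all its coefficients are nonzero, and the candidates include the $k_*$ submodels that omit one column.

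The bias vectors of these submodels are parallel to the columns of $X_*(X_*^\top X_*)^{-1}$. After normalization, their Gram matrix has norm at most $1/\kappa_0$. Inequality (A.3) below gives $\delta_n^{\rm in}\ge\kappa_0k_*/2$. Under Conditions 2–4, loss optimality therefore fails however $k_*$ grows.

**Example 3.1 (continued).** By (4.2), $q_n\le2k$ and $\tau_n\ge n(1-\rho^2)^2/k^2$, so Condition 2 holds. Conditions 3 and 4(c) hold because $\log(2p_n)=o(\log n)$ and $M_n=4^k$.

The bias cone is the orthogonal sum of $k$ planar wedges, generated by $x_j$ and $x_j-\rho z_j$. In orthonormal coordinates each wedge has edges $(1,0)$ and $(\sqrt{1-\rho^2},\rho)$. The projections of $(a,0)$ and $(0,a)$ onto it have norms $a_+$ and $\rho a_+$, where $a_+=\max(a,0)$. Thus
$$\delta_n^{\rm in}=k/2,\qquad \delta_n^{\rm out}=\rho^2k/2,\qquad P_*\mathcal C\subset\mathcal C .$$
Theorem 1(iii) gives (3.2), and Theorem 1(ii) gives the claim for fixed $k$.

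## 6 Concluding Remarks

When the true model is a well-separated candidate and over-fitting is controlled, the bias cone decides both kinds of asymptotic optimality. The known failure in fixed dimension is one instance of this criterion.

Several problems remain. Without nesting we assume Conditions 2–4, so MMA is covered only when the over-fitted models add little noise. For nested models and bounded penalties, Theorem 2 reduces loss optimality to risk optimality but does not characterize the latter. Heteroskedastic errors and jackknife weights are not treated.

## Appendix

By rescaling, take $\sigma=1$. We write $k=k_*$ and usually omit the subscript $n$. The letter $K$ denotes constants that do not depend on $n$, and $\|\cdot\|_F$ is the Frobenius norm.

### A.1 Technical Lemmas

For an orthogonal projection $J$ and a fixed vector $a$, the fourth moment assumption gives
$$\operatorname{Var}(e^\top Je)\le K\operatorname{rank}J,\qquad E(a^\top e)^4\le K\|a\|^4 .\tag{A.1}$$

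We use standard facts about projection onto a closed convex cone. The map $\Pi$ is 1-Lipschitz, and $\nabla\|\Pi(x)\|^2=2\Pi(x)$. If $\mathcal C$ lies in the range of $J$, then $\Pi(x)=\Pi(Jx)$. For $t\in\mathcal C$ we have $t^\top x\le t^\top\Pi(x)$, that is,
$$\|t\|^2-2t^\top x\ge\|t-\Pi(x)\|^2-\|\Pi(x)\|^2,\tag{A.2}$$
with equality when $t$ is a multiple of $\Pi(x)$.

Consequently $\|\Pi(x)\|=\max\{t^\top x:t\in\mathcal C,\|t\|\le1\}$ is convex and positively homogeneous. If unit vectors $t_j\in\mathcal C$ have a Gram matrix of norm at most $\lambda$, then testing with $t=\sum_j(t_j^\top x)_+t_j$ gives
$$\|\Pi(x)\|^2\ge\lambda^{-1}\sum_j(t_j^\top x)_+^2 .\tag{A.3}$$
Jensen's inequality, subadditivity, and (A.3) with one vector prove (4.1).

We also use two Gaussian inequalities (Boucheron et al., 2013, Theorems 3.20 and 5.6). The Poincaré inequality states that $\operatorname{Var}f(Z)\le E\|\nabla f(Z)\|^2$ for continuously differentiable $f$. Gaussian concentration states that $\Pr\{f(Z)>Ef(Z)+x\}\le\exp(-x^2/2)$ for 1-Lipschitz $f$ and $x>0$.

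The first lemma is a variant of the contraction principle (Ledoux and Talagrand, 1991, Chapter 4).

**Lemma A.1.** *Let $a_n\ge1$, and let $J_n$ be orthogonal projections of rank $O(a_n)$. Let $f_n$ be convex and positively homogeneous, with $0\le f_n(x)\le\|J_nx\|$. Then $f_n(e)^2=o_p(a_n)$ if and only if $Ef_n(Z)^2=o(a_n)$. In particular, $\|u\|^2=o_p(k)$ if and only if $\delta^{\rm in}=o(k)$.*

*Proof.* Let $(X,Y)$ be $(e,Z)$ in either order. By (A.1), $Ef(X)^4=O(a^2)$. So the statements $f(X)^2=o_p(a)$, $Ef(X)=o(\sqrt a)$ and $Ef(X)^2=o(a)$ are equivalent.

Fix $\epsilon>0$. Truncating and centering gives $X=X'+X''$, where each summand has i.i.d. centered coordinates, $|X_i'|\le K_\epsilon$ and $E(X_i'')^2\le\epsilon^2$.

Let $\alpha=E(Y_1)_+>0$. The centered variable $Y^\circ=E(Y_1\mid1\{Y_1>0\})$ takes two values, one at most $-\alpha$ and one at least $\alpha$. A convex function $g$ lies below its chord between these values. Hence
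$$Eg(\alpha X_1'/K_\epsilon)\le Eg(Y^\circ)\le Eg(Y_1).$$
Apply this to one coordinate at a time and use subadditivity:
$$Ef(X)\le(K_\epsilon/\alpha)Ef(Y)+\epsilon(\operatorname{rank}J)^{1/2}.$$
Since $\epsilon$ is arbitrary, $Ef(Y)=o(\sqrt a)$ implies $Ef(X)=o(\sqrt a)$. ∎

For $w\in\mathcal H_n$, define
$$b=b(w)=\sum_mw_mb_m,\qquad A=\sum_{m\in\mathcal U}w_m(P_m-P_*),\qquad D=\sum_{m\in\mathcal O}w_m(P_m-P_*).$$
Then $P_*D=0$, $0\preceq D\preceq I$, and
$$\hat\mu(w)-\mu=P_*e-b+Ae+De,\qquad R(w)=\|b\|^2+\|P_*+A+D\|_F^2 .\tag{A.4}$$

**Lemma A.2.** *Assume Condition 2.*

*(i) Uniformly in $w$,*
$$\|Ae\|^2+|e^\top(I-P_*)Ae|+\|A\|_F^2+\phi|\operatorname{tr}A|\le o_p(\sqrt k)\,\|b\| .$$

*(ii) For $t=u$ or $t=v$, some $w\in\mathcal H_n$ has $D=0$, $b=\alpha t$ with $\alpha\in[0,1]$, and $\|b-t\|=o_p(\sqrt k)$.*

*Proof.* Let $Q$ be the rank-$q$ projection onto the space defining $q$, and let $W=\sum_{\mathcal U}w_m$. A difference of orthogonal projections has operator norm at most one. With the definition of $\tau$, this gives
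$$A=QAQ,\qquad \|A\|_{\rm op}\le W\le\min\{1,\|b\|/\sqrt\tau\}.\tag{A.5}$$
Both $\|Qe\|^2$ and $\|Q(I-P_*)e\|^2$ are $O_p(q)$. So the left side of (i) is at most $O_p(\phi q)W$, and Condition 2 proves (i).

Since $b_m=(P_*-P_m)\mu$, the cone lies in the range of $Q$. Hence $\|t\|^2=O_p(q)$. Put $\alpha=\min\{1,\sqrt\tau/\|t\|\}$ and write $\alpha t=\sum_{\mathcal U}w_mb_m$ with $w_m\ge0$. The definition of $\tau$ gives $\sum_{\mathcal U}w_m\le1$. Give the remaining weight to the true model. Finally,
$$\|t-\alpha t\|=(\|t\|-\sqrt\tau)_+\le\|t\|^2/\sqrt\tau=o_p(\sqrt k).\qquad∎$$

**Lemma A.3.** *Assume Condition 4, and put $\omega=\max_{m\in\mathcal O}\|\Pi((P_m-P_*)e)\|$.*

*(i) $\omega^2=O_p(k+\delta^{\rm out})$.*

*(ii) If $\|v\|^2=O_p(k)$, then $E\|v\|^4=O(k^2)$. Moreover, $\|v\|^2=o_p(k)$ if and only if $\delta^{\rm out}=o(k)$.*

*(iii) $E(v^\top P_*e)=o(k)$.*

*Proof.* **Case (a).** Here $v=0$ and $\omega=\delta^{\rm out}=0$.

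**Case (c).** Jensen's inequality gives $E\|\Pi((P_m-P_*)e)\|\le(\delta^{\rm out})^{1/2}$ for $m\in\mathcal O$. Gaussian concentration and a union bound give (i).

The variable $\|v\|^2$ has mean $\delta^{\rm out}$ and, by the Poincaré inequality, variance at most $4\delta^{\rm out}$. So $\|v\|^2=O_p(k)$ forces $\delta^{\rm out}=O(k)$, and then $E\|v\|^4=O(k^2)$. Uniform integrability and Markov's inequality give the rest of (ii). Part (iii) holds because $v$ and $P_*e$ are independent.

**Case (b).** Let $P_*+J$ be the projection onto the span of all covariates. Then $J$ has rank at most $p=O(k)$, $\omega\le\|Je\|$, and $v=F(e)$ with $F(x)=\Pi(-Jx)$. Parts (i) and (ii) follow from (A.1) and Lemma A.1.

For (iii) we use an approximate Stein identity. Put $F_\epsilon(x)=EF(x+\epsilon Z)$, so that $\|F_\epsilon-F\|\le\epsilon\sqrt p$. Let $f_i$ be the $i$th coordinate of $P_*F_\epsilon$. Since $F_\epsilon(x)=F_\epsilon(Jx)$ and $JP_*=0$, we have $\sum_i\partial_if_i=0$. Gaussian integration by parts gives
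$$\partial_if_i(x)=\epsilon^{-1}E\big[\{P_*F(x+\epsilon Z)\}_i\,(JZ)_i\big].$$
This is Lipschitz in $x_i$ with constant at most $\sqrt h\,J_{ii}/\epsilon$. A Taylor expansion in $e_i$ about zero therefore gives
$$|Ee_if_i(e)-E\partial_if_i(e)|\le K\sqrt h\,J_{ii}/\epsilon .$$
Summing over $i$ yields $|E(v^\top P_*e)|\le K\sqrt h\,p/\epsilon+\epsilon\sqrt{pk}$. Take $\epsilon=h^{1/4}$. ∎

**Lemma A.4.** *For nested candidates with $\xi\to\infty$,*
$$\max_m\frac{|e^\top P_me-k_m|}{k_m+\xi}\to_p0,\qquad \max_m\frac{|b_m^\top e|}{B_m+\xi}\to_p0 .$$
*Also $\max_{m:B_m\le x_n}|b_m^\top e|=O_p(\sqrt{x_n})$ for any deterministic $x_n>0$.*

*Proof.* Fix $\epsilon\in(0,1)$. Group the models by the integer $j\ge0$ with $(1+\epsilon)^j\le(k_m+\xi)/\xi<(1+\epsilon)^{j+1}$. By (A.1), the first and last members of every group satisfy $|e^\top P_me-k_m|\le\epsilon(k_m+\xi)$, outside an event of probability at most
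$$\sum_{j\ge0}K\epsilon^{-2}\xi^{-1}(1+\epsilon)^{-j}\to0 .$$
Monotonicity of $e^\top P_me$ extends the bound to all $m$, with $3\epsilon$ in place of $\epsilon$.

For the other claims we use Theorem 10.2 of Billingsley (1999) in the following form. If $S_0=0$ and $E(S_j-S_i)^4\le(\sum_{i<l\le j}r_l)^2$ for all $i<j$, with $r_l\ge0$, then $\Pr(\max_j|S_j|\ge\lambda)\le K\lambda^{-4}(\sum_lr_l)^2$.

Since $\|b_l-b_m\|^2=|B_l-B_m|$, this and (A.1) give
$$\Pr\Big(\max_{m:B_m\le x}|b_m^\top e|\ge\lambda\Big)\le Kx^2/\lambda^4 .$$
That proves the last claim. For the second, take $x=2^{j+1}\xi$ and $\lambda=\epsilon2^j\xi$, and sum over $j\ge0$. ∎

### A.2 Verification of Condition 3

In the first case, every numerator is at most $e^\top Je$ for a single projection $J$ of rank $o(k+\phi)$. Every denominator is at least $k+\phi$, so Markov's inequality applies.

In the second case, for each $j\ge0$ take the largest over-fitted model with $2^j\le k_m-k<2^{j+1}$, if there is one. By (A.1), its numerator exceeds $(2+x)2^j$ with probability at most $K2^{-j}x^{-2}$. Summing over $j$ gives $\max_{\mathcal O}e^\top(P_m-P_*)e/(k_m-k)=O_p(1)$, which suffices.

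In the third case, at most $p^j$ over-fitted models have $k_m-k=j$. Also $\Pr(\chi_j^2>\epsilon\phi j)\le\{\sqrt2\exp(-\epsilon\phi/4)\}^j$. The resulting union bound tends to zero. ∎

### A.3 Proof of Lemma 1

By (A.5),
$$\|P(w)\|_F^2\ge\|P_*+P_*AP_*\|_F^2\ge k-2q\|b\|/\sqrt\tau .$$
Hence $R(w)\ge k-q^2/\tau$ for every $w$. The true model has risk $k$, so (i) follows.

For (ii), use the weights of Lemma A.2(ii) with $t=u$. As $\|u\|\le\|P_*e\|=O_p(\sqrt k)$, Lemma A.2(i) and (A.4) show that their loss is
$$\|P_*e-u\|^2+o_p(k)=\|P_*e\|^2-\|u\|^2+o_p(k).$$

For (iii), evaluate $b,A,D$ at a minimizer of $L$, where $L\le\|P_*e\|^2$. Since $b\in\mathcal C$, we have $b^\top De\le\|b\|\omega$. Thus (A.4) gives
$$\|b\|-\omega\le\|b-De\|\le2\|P_*e\|+\|Ae\| .$$
Lemmas A.2(i) and A.3(i) now imply $\|b\|=O_p(\sqrt k)$ and $\|Ae\|=o_p(\sqrt k)$. Projecting (A.4) onto $\mathbb V_*$ gives
$$\inf_wL(w)\ge\|P_*e-P_*b\|^2-o_p(k).$$
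If $P_*b\in\mathcal C$, the squared norm is at least $\|P_*e\|^2-\|u\|^2$ by (A.2). In any case it is at least $\|P_*e\|^2-2\|b\|\|u\|$. When $\delta^{\rm in}=o(k)$, this equals $\|P_*e\|^2-o_p(k)$ by Lemma A.1. ∎

### A.4 Proof of Lemma 2

Put $z=P_*e-e$, and let $w_*$ give weight one to the true model. By (A.4),
$$\mathcal G(w)-\mathcal G(w_*)=\|b-Ae-De\|^2-2z^\top b+2z^\top Ae-2e^\top De+\phi\hat\sigma^2(\operatorname{tr}A+\operatorname{tr}D).$$
Let $T=\phi\operatorname{tr}D$. Condition 3 gives, uniformly in $w$,
$$\|De\|^2\le e^\top De\le o_p(1)(k+T).$$
Together with Lemma A.2(i) and Condition 1, this yields, uniformly in $w$,
$$\mathcal G(w)-\mathcal G(w_*)=\|b\|^2-2z^\top b+\hat\sigma^2T+o_p(1)(k+\|b\|^2+T).$$

Take the weights of Lemma A.2(ii) with $t=v=\Pi(z)$. By the equality case of (A.2), the right side there is $-\|v\|^2+o_p(k+\|v\|^2)$. Comparing with $\hat w$ and applying (A.2), we obtain at $\hat w$
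$$\|b-v\|^2+\hat\sigma^2T\le o_p(1)(k+\|v\|^2+\|b\|^2+T).$$
Use $\|b\|^2\le2\|b-v\|^2+2\|v\|^2$ and Condition 1 to absorb the last two terms. Then $\|b-v\|^2+T=o_p(k+\|v\|^2)$. Since $\|D\|_F^2\le T$, it follows that at $\hat w$
$$\|b-v\|^2+\|Ae\|^2+\|De\|^2+\|A\|_F^2+\|D\|_F^2=o_p(k+\|v\|^2).\tag{A.6}$$
Substituting into (A.4) proves both claims. ∎

### A.5 Proof of Theorem 1

By Lemmas 1(i) and 2, (OPT.2) is equivalent to $\|v\|^2=o_p(k)$. Lemma A.3(ii) then proves part (ii).

Suppose $\delta=o(k)$. By (4.1), $k\to\infty$ and both $\delta^{\rm in}$ and $\delta^{\rm out}$ are $o(k)$. Lemmas A.1 and A.3 give $\|u\|^2+\|v\|^2=o_p(k)$. By Lemmas 1 and 2 and (A.1), both $\inf_wL(w)$ and $L(\hat w)$ equal $k+o_p(k)$. So (OPT.1) holds.

Conversely, suppose (OPT.1) holds. Then $L(\hat w)=O_p(k)$, and Lemma 2 gives $\|v\|^2=O_p(k)$. By Lemmas 1(ii) and 2,
$$\|P_*e-v\|^2\le\|P_*e\|^2-\|u\|^2+o_p(k).$$
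Applying (A.2) with $x=P_*e$ and $t=v$ gives $\|u-v\|^2=o_p(k)$. By (A.1) and Lemma A.3(ii), $\|u-v\|^2/k$ is bounded in $L^2$, so $E\|u-v\|^2=o(k)$. The Cauchy–Schwarz inequality and Lemma A.3(iii) give
$$E\|u\|^2=E(u^\top P_*e)=E(v^\top P_*e)+o(k)=o(k).$$
Hence both $\|u\|^2$ and $\|v\|^2$ are $o_p(k)$. Lemmas A.1 and A.3(ii), with (4.1), give $\delta=o(k)$. This proves part (i).

For part (iii), the Poincaré inequality gives $\operatorname{Var}\|u\|^2\le4\delta^{\rm in}\le4k$ and $\operatorname{Var}\|v\|^2\le4\delta^{\rm out}$. Independence gives $E(v^\top P_*e)^2\le\delta^{\rm out}$. By Lemma 2, both $R(\hat w)$ and $L(\hat w)$ therefore equal $(k+\delta^{\rm out})\{1+o_p(1)\}$. Under the additional assumptions, Lemma 1(iii) gives $\inf_wL(w)=k-\delta^{\rm in}+o_p(k)$. ∎

### A.6 Proofs of Lemma 3 and Corollary 1

*Proof of Lemma 3.* Nesting gives $b_l^\top b_m=\min(B_l,B_m)$. So the variables $b_m^\top Z$ are distributed as a standard Brownian motion at the times $B_m$. Split $\mathcal S$ into its $\nu(\mathcal S)$ nonempty groups $\mathcal S_j=\{m\in\mathcal S:2^j\le B_m<2^{j+1}\}$.

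Put $Y_j=2^{-j/2}\max_{\mathcal S_j}(b_m^\top Z)_+$. The reflection principle gives $EY_j^2\le2$. Write an element of the cone as $t=\sum_jt_j$, where $t_j=\sum_{\mathcal S_j}\alpha_mb_m$ and $\alpha_m\ge0$. All inner products are nonnegative, so $\|t\|^2\ge\sum_j\|t_j\|^2$. Also $\|t_j\|\ge2^{j/2}\sum_{\mathcal S_j}\alpha_m$. Therefore
$$t^\top Z\le\sum_j\|t_j\|Y_j\le\|t\|\Big(\sum_jY_j^2\Big)^{1/2},$$
which proves the upper bound.

For the lower bound, choose one bias vector from each group, in order, and normalize it. For $i\ne j$, the $i$th and $j$th vectors have inner product between $0$ and $2^{(1-|i-j|)/2}$. Their Gram matrix has norm at most $1+2/(1-2^{-1/2})<8$. Taking expectations in (A.3) gives $\nu(\mathcal S)/16$. ∎

*Proof of Corollary 1.* Here $\mathcal C\subset\mathbb V_*$, so $v=0$ and $\delta=\delta^{\rm in}$. Since $|\mathcal U|\le q$,
$$0\le\nu(\mathcal U)-\nu_n\le q\,1\{\tau<1\}\le q^2/\tau=o(k).$$
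By Lemmas 3 and A.1, the statements $\nu_n=o(k)$, $\delta=o(k)$ and $\|u\|^2=o_p(k)$ are equivalent. Each implies $k\to\infty$. Lemma 1 gives $\inf_wL(w)=\|P_*e\|^2-\|u\|^2+o_p(k)$, and (i) follows.

Moving all under-fitted weight of $\hat w$ to the true model cannot decrease $\mathcal G$. Since $b$ and $Ae$ lie in $\mathbb V_*$, this means $\|b-Ae\|^2+\phi\hat\sigma^2\operatorname{tr}A\le0$ at $\hat w$. Lemma A.2(i) then gives $\|b\|=o_p(\sqrt k)$. Consequently
$$L(\hat w)-\inf_wL(w)=\|u\|^2+\|\hat De\|^2+o_p(k),\qquad R(\hat w)-\xi=\operatorname{tr}\hat D^2+o_p(k).$$
The optimal loss is always $O_p(k)$, and it is $k+o_p(k)$ when $\nu_n=o(k)$. This proves (ii) and (iii). The final assertion follows from Appendix A.2 and (A.6). ∎

### A.7 Proof of Theorem 2

Write $l\wedge m$ and $l\vee m$ for minimum and maximum, and put $\kappa(w)=\sum_mw_mk_m$. For $x\in\mathbb R^M$, define the seminorm
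$$\|x\|_R^2=\Big\|\sum_mx_mb_m\Big\|^2+\Big\|\sum_mx_mP_m\Big\|_F^2=\sum_{l,m}x_lx_m(B_{l\vee m}+k_{l\wedge m}).$$
Then $R(w)=\|w\|_R^2$. Direct expansion gives
$$L(w)=R(w)-2b(w)^\top e+\sum_{l,m}w_lw_m\big(e^\top P_{l\wedge m}e-k_{l\wedge m}+2b_{l\vee m}^\top e\big).$$
By Lemma A.4 and $R(w)\ge\xi$, uniformly in $w$,
$$L(w)=R(w)\{1+o_p(1)\}-2b(w)^\top e .\tag{A.7}$$

**Step 1: the deterministic problem.** We use the known link between nested averaging and isotonic regression (Beran and Dümbgen, 1998; Peng, 2024), and derive the form we need.

For $m\ge2$, put $\gamma_m=\sum_{l<m}w_l$, $a_m=B_{m-1}-B_m$ and $d_m=k_m-k_{m-1}$. Weight vectors correspond to nondecreasing sequences $\gamma$ in $[0,1]$, and
$$R(w)=k_1+B_M+\sum_{m\ge2}\{a_m\gamma_m^2+d_m(1-\gamma_m)^2\},$$
$$\kappa(w)=k_1+\sum_{m\ge2}d_m(1-\gamma_m),\qquad \sum_mw_mB_m=B_M+\sum_{m\ge2}a_m\gamma_m .$$

Let $\check B_m$ be the value of the convex minorant at $k_m$. For nondecreasing $g_m$, summation by parts gives
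$$\sum_{m\ge2}(a_m-d_ms_m)g_m=\sum_{m=2}^{M-1}(B_m-\check B_m)(g_{m+1}-g_m)\ge0 .$$
Equality holds if $g_m$ is a function of $s_m$, because $B_m>\check B_m$ implies $s_m=s_{m+1}$.

Replace $a_m$ by $d_ms_m$ and minimize term by term. This shows that, for $x\ge0$, the function $R+2x\kappa$ is minimized by the weights $w^{(x)}$ with
$$\gamma_m^{(x)}=\min\{1,(1+x)/(1+s_m)\}.$$
Substitution gives $\xi=k_1+B_M+\sum_md_ms_m/(1+s_m)$ and
$$R(w^{(x)})=\xi+\Delta(x),\qquad \kappa(w^{(x)})\le\xi,\qquad \sum_mw_m^{(0)}B_m\le\xi .\tag{A.8}$$
The first-order condition at $w^{(x)}$ gives
$$(R+2x\kappa)(w)-(R+2x\kappa)(w^{(x)})\ge\|w-w^{(x)}\|_R^2 .\tag{A.9}$$

By (A.8), some model $\bar m$ has $k_{\bar m}+B_{\bar m}\le2\xi$. Split $e$ into $P_{\bar m}e$ and $(I-P_{\bar m})e$, and note that $(I-P_{\bar m})b_m=b_{m\vee\bar m}$. Lemma A.4 then gives, uniformly in $w,w'$,
$$|\{b(w)-b(w')\}^\top e|\le O_p(\sqrt\xi)\,(\|w-w'\|_R+1).\tag{A.10}$$

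**Step 2: the optimal loss.** Let $\mathcal S=\{m:B_m\ge\xi^{3/2}\}$. Let $\Pi_{\mathcal S}$ be the projection onto the cone generated by $\{b_m:m\in\mathcal S\}$. For $\xi>4$, every model in $\mathcal S$ precedes $\bar m$. So $|\mathcal S|\le2\xi$, each such model has $k_m\le2\xi$, and $\|\Pi_{\mathcal S}(e)\|^2=O_p(\xi)$.

Since $\nu_n-\nu(\mathcal S)=O(\log\xi)$, Lemmas 3 and A.1 give, for either sign,
$$\|\Pi_{\mathcal S}(\pm e)\|^2=o_p(\xi)\iff\nu_n=o(\xi).\tag{A.11}$$

Put $t(w)=\sum_{\mathcal S}w_mb_m$ and $W=\sum_{\mathcal S}w_m$. All coefficients of the quadratic form $R$ are nonnegative, so
$$R(w)\ge\|t(w)\|^2+(1-W)^2\xi,\qquad \|t(w)\|^2\ge W^2\xi^{3/2}.\tag{A.12}$$
By Lemma A.4, the models outside $\mathcal S$ contribute $O_p(\xi^{3/4})$ to $b(w)^\top e$. Hence, uniformly in $w$,
$$L(w)=R(w)\{1+o_p(1)\}-2t(w)^\top e .\tag{A.13}$$

We claim that
$$\inf_wL(w)=\xi-\|\Pi_{\mathcal S}(e)\|^2+o_p(\xi).\tag{A.14}$$
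At a minimizer of $L$, we have $L\le L(w^{(0)})=O_p(\xi)$ and $t^\top e\le\sqrt R\,\|\Pi_{\mathcal S}(e)\|$. Thus $R=O_p(\xi)$ by (A.13), and $W=o_p(1)$ by (A.12). It follows that
$$L\ge\xi+\|t\|^2-2t^\top e-o_p(\xi),$$
and (A.2) gives the lower bound in (A.14).

For the upper bound, write $t=\Pi_{\mathcal S}(e)=\sum_{\mathcal S}\alpha_mb_m$ with $\alpha_m\ge0$. Then $W=\sum_m\alpha_m\le\|t\|\xi^{-3/4}=o_p(1)$. With probability tending to one, $w=\alpha+(1-W)w^{(0)}$ lies in $\mathcal H_n$. Expanding $R$ and using (A.8) gives
$$R(w)\le\xi+\|t\|^2+6W\xi,\qquad b(w)^\top e=\|t\|^2+O_p(\sqrt\xi).$$
Now (A.7) completes the proof of (A.14).

**Step 3: part (i).** If $\nu_n=o(\xi)$, then (A.11)–(A.13) give $\sup_w|L(w)/R(w)-1|\to_p0$. The two kinds of optimality are then equivalent.

Now suppose some $\tilde w$ has both properties. By (A.9) with $x=0$, $\|\tilde w-w^{(0)}\|_R^2=o_p(\xi)$. Since $b(w^{(0)})^\top e=O_p(\sqrt\xi)$, (A.10) and (A.7) give $L(\tilde w)=\xi+o_p(\xi)$. Loss optimality, (A.14) and (A.11) then force $\nu_n=o(\xi)$.

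**Step 4: parts (ii) and (iii).** We show that, for every penalty sequence,
$$b(\hat w)^\top e=o_p\{R(\hat w)\}.\tag{A.15}$$
This suffices for (ii). Indeed, (A.7) then gives $L(\hat w)/R(\hat w)\to_p1$, while (A.14) gives $\inf_wL(w)\le\xi+o_p(\xi)$. So (OPT.1) implies (OPT.2), and (ii) follows from (i).

By passing to subsequences, it is enough to prove (A.15) when $\phi$ is bounded and when $\phi\to\infty$.

*Bounded $\phi$.* We have
$$\mathcal G(w)=\sum_{l,m}w_lw_m\|(I-P_{l\vee m})y\|^2+\phi\hat\sigma^2\kappa(w).\tag{A.16}$$
If the smallest model in the support of $\hat w$ precedes $\bar m$, consider shifting weight from it to $\bar m$. The derivative of $\mathcal G$ in this direction is nonnegative, which gives
$$2\sum_{m<\bar m}\hat w_m\|(P_{\bar m}-P_m)y\|^2\le\phi\hat\sigma^2k_{\bar m}.$$
Otherwise this inequality is trivial. For $m<\bar m$,
$$B_m\le B_{\bar m}+2\|(P_{\bar m}-P_m)y\|^2+2\|P_{\bar m}e\|^2 .$$
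Therefore $\sum_m\hat w_mB_m=O_p(\xi)$, and Lemma A.4 gives (A.15).

*Diverging $\phi$.* Put $c=\phi\hat\sigma^2/2-1$. With probability tending to one, $c$ lies in $\mathcal I=[c_1\phi/4,c_2\phi]$. Use (A.16), Lemma A.4 and $k_{l\vee m}=k_l+k_m-k_{l\wedge m}$ to obtain, uniformly in $w$,
$$\mathcal G(w)-\|e\|^2=R(w)+2c\kappa(w)+o_p(1)\{R(w)+\kappa(w)\}.$$
Comparing $\hat w$ with $w^{(0)}$ gives $\kappa(\hat w)=O_p(\xi)$. Comparing it with $w^{(c)}$ and using (A.9) gives
$$\|\hat w-w^{(c)}\|_R^2=o_p(1)\{R(\hat w)+R(w^{(c)})\}.$$
By the triangle inequality for $\|\cdot\|_R$,
$$\|\hat w-w^{(c)}\|_R^2=o_p\{R(w^{(c)})\},\qquad R(\hat w)=\{\xi+\Delta(c)\}\{1+o_p(1)\}.\tag{A.17}$$

For $0<x\le x'$ we have $\Delta(x)\le\Delta(x')\le(x'/x)^2\Delta(x)$. So $\Delta(x)$ is within constant factors of $\Delta(\phi)$ on $\mathcal I$, and (A.17) proves the risk criterion in (iii).

Put $\Lambda=\xi+\Delta(\phi)$. The path
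$$b(w^{(x)})=b_M+\sum_{m\ge2}\gamma_m^{(x)}(b_{m-1}-b_m)$$
is continuous and piecewise linear in $x$, and its terms are orthogonal. Since $0\le\partial_x\gamma_m^{(x)}\le\gamma_m^{(x)}/x$, its derivative has norm at most $K\sqrt\Lambda/x$ on $\mathcal I$. Integrating from the left endpoint gives
$$E\sup_{x\in\mathcal I}|b(w^{(x)})^\top e|\le K\sqrt\Lambda .$$
With (A.10) and (A.17), this yields $b(\hat w)^\top e=o_p(\Lambda)$, and hence (A.15). The loss criterion in (iii) now follows from (ii). ∎

### A.8 Proof of Theorem 3

We use a normal prior. Choose $a=a_n\to\infty$ so slowly that $a/K_n\to0$ and $aq/\sqrt{k\tau}\to0$. Let $\mu'=\mu+g$, where $g\sim N(0,aP_*)$ is independent of $e$. Then $\Pr(\mu'\notin\mathcal N_n)\le a/K_n\to0$. It therefore suffices to prove the bound under the joint law of $(g,e)$. The cone $\mathcal C$ remains the one defined at $\mu$.

Put $\lambda=a/(1+a)$. Gaussian conditioning gives
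$$P_*e=\frac{P_*(y-\mu)}{1+a}+\sqrt\lambda\,\zeta,$$
where $\zeta\sim N(0,P_*)$ is independent of $y$. In particular, $\|P_*e-\zeta\|=o_p(\sqrt k)$. Since $\mu'=P_*y-P_*e$, we can write $\tilde\mu-\mu'=\sqrt\lambda(\zeta+t)$, where $t$ is a function of $y$.

Take the weights of Lemma A.2(ii) for $u$. They satisfy $\hat\mu(w)-\mu'=P_*e-b+A(e+g)$. By (A.5),
$$\|A(e+g)\|^2\le\|u\|\tau^{-1/2}\|Q(e+g)\|^2=O_p\big(aq\sqrt{k/\tau}\big)=o_p(k).$$
The distance to $\mathcal C$ is 1-Lipschitz, so the optimal loss at $\mu'$ is at most $\|\zeta\|^2-\|\Pi(\zeta)\|^2+o_p(k)$. Therefore
$$\|\tilde\mu-\mu'\|^2-\inf_w\|\hat\mu(w)-\mu'\|^2\ge\lambda X-o_p(k),\qquad X=\|t\|^2+2t^\top\zeta+\|\Pi(\zeta)\|^2 .$$

Given $y$, the mean of $X$ is $\|t\|^2+\delta^{\rm in}$. By the Poincaré inequality, its conditional variance is at most
$$4E\{\|t+\Pi(\zeta)\|^2\mid y\}\le8E(X\mid y).$$
For $\theta'\in(\theta,1)$, Cantelli's inequality gives
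$$\Pr(X\ge\theta'\delta^{\rm in}\mid y)\ge\frac{(1-\theta')^2\delta^{\rm in}}{8+(1-\theta')^2\delta^{\rm in}} .$$

Since $\lambda\to1$ and $k=O(\delta^{\rm in})$, the event in the theorem has at least this probability, up to $o(1)$. The right side is continuous in $\theta'$, uniformly in $\delta^{\rm in}$. Letting $\theta'\downarrow\theta$ completes the proof. ∎
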